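# Proving convergence without showing that the steps vanish

Claude

*Autonomous unpublished manuscript*

Zangwill gave a procedure for minimizing a function of $n$ variables by exact searches along lines. He proved that it stops at the minimum of a positive definite quadratic within $n$ iterations, and that it converges for a strictly convex, continuously differentiable function if its points stay bounded. This paper gives a shorter proof of both statements. The usual first stage of the convergence proof, which shows that successive points draw together, is removed. A single inequality takes its place, and it shows that all cluster points of a bounded run are optimal for any convex, continuously differentiable function. The same inequality yields Zangwill's theorem on Powell's second procedure.

## 1. Introduction

Zangwill (1967) repaired the conjugate direction method of Powell (1964) by inserting searches along the coordinate directions. His main result has two parts: finite termination on a positive definite quadratic (his Theorem 7), and convergence of bounded runs on a strictly convex, continuously differentiable function (his Theorem 8).

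The standard proof of a result of the second kind has two stages. First, strict convexity and a compactness argument show that the distance between successive points tends to zero. Then continuity carries the optimality conditions of the separate searches to a common limit point. The first stage is Zangwill's Theorem 5. The approach is developed in Chapter 14 of Ortega and Rheinboldt (1970), and a recent instance is Proposition 4 of Cristofari (2018). Bazaraa, Shetty and Goode (1980) prove convergence for a related class of methods with strict convexity weakened to uniqueness of the minimum on each line. For coordinate methods, Zadeh (1970), Grippo and Sciandrone (2000) and Tseng (2001) treat pseudoconvex functions without such uniqueness. Only convex functions are considered here.

Our proof dispenses with the first stage. It rests on the observation that if both ends of a search are translated by a vector $h$, the step still goes downhill, up to an error $o(\|h\|)$. These inequalities telescope, however long the steps may be. Neither the lengths of the steps nor the changes in the gradient between successive points have to be estimated, and the only subsequence in the main proof is the one that defines the cluster point.

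The closest earlier argument known to us is that of Hong, Wang, Razaviyayn and Luo (2017, Section 6) for block coordinate minimization. They also avoid step lengths, by bounding the differences of successive gradients through an inequality of Nesterov (2004, Theorem 2.1.5). This requires a Lipschitz gradient, which Zangwill does not assume. Inequality (3) below combines a tangent plane with a bound on the Taylor remainder, as the proof of Nesterov's inequality does. The difference is that we hold $h$ fixed and sum over the searches, which makes both the Lipschitz condition and the gradient differences unnecessary.

Section 2 proves the inequality. Section 3 applies it to Zangwill's simplification of Powell's second procedure. Section 4, which is independent of Section 3, proves both parts of the main result. For the quadratic part we claim no new idea: it is the induction of Powell and Zangwill, written with orthogonal projections so that Powell's two auxiliary theorems are not needed. None of the results cited above is used in the proofs.

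The notation is mostly Zangwill's. In particular, $E^n$ is Euclidean $n$-space, $uv$ is the scalar product of $u$ and $v$, and $c_1,\ldots,c_n$ are the unit coordinate vectors.

## 2. Translating a sequence of searches

A *search* from $x$ along a direction $d\ne0$ produces a point $y=x+\lambda d$ that minimizes $f$ on that line. As in Zangwill's paper, these minima are taken to be attained. A point is *optimal* if it minimizes $f$ over $E^n$. For convex differentiable $f$ this is equivalent to $\nabla f=0$ at the point.

Let $f$ be continuously differentiable and let $B$ be a nonempty bounded set. For $\tau\ge0$ put

$$\rho(\tau)=\sup\{f(y+h)-f(y)-\nabla f(y)h \;:\; y\in B,\ \|h\|\le\tau\}.$$

By the mean value theorem the expression in braces equals $[\nabla f(y+\theta h)-\nabla f(y)]h$ for some $\theta\in(0,1)$. Since $\nabla f$ is uniformly continuous on bounded sets,

$$0\le\rho(\tau)=o(\tau)\qquad\text{as }\tau\to0. \tag{1}$$

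*Theorem 1:* Let $f$ be convex and continuously differentiable. Suppose that $m$ successive searches lead from $x_0$ to points $x_1,\ldots,x_m$ of $B$. If $h$ is a multiple of any one of the $m$ directions used, then

$$f(x_m)\le f(x_0+h)+m\rho(\|h\|). \tag{2}$$

PROOF: If a search leads from $x$ to $y\in B$, then $\nabla f(y)(x-y)=0$. As $f$ lies above its tangent plane at $y$,

$$f(x+h)\ \ge\ f(y)+\nabla f(y)h\ \ge\ f(y+h)-\rho(\|h\|). \tag{3}$$

Let $h$ be a multiple of the $i$th direction, so that $f(x_i)\le f(x_i+h)$. Searches never increase $f$, and (3) applies to each of the first $i$ of them. Hence

$$f(x_m)\le f(x_i)\le f(x_i+h)\le f(x_0+h)+i\rho(\|h\|),$$

and $i\le m$. Q.E.D.

No statement about step lengths is concealed in this theorem. It holds, for example, for a constant function, where a search may move any distance.

## 3. Powell's second procedure

Zangwill's version of this procedure runs as follows.

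**The simplified procedure**

Choose $p_0^1$ and $0<\epsilon\le1$. Put $\xi_r^1=c_r$ for $r=1,\ldots,n$, and $\delta^1=1$.

*Iteration $k$*

(i) From $p_0^k$ search along $\xi_1^k,\ldots,\xi_n^k$ in turn, obtaining $p_r^k=p_{r-1}^k+\lambda_r^k\xi_r^k$.

(ii) Put $\alpha^k=\|p_n^k-p_0^k\|$. Search from $p_n^k$ along $\xi_{n+1}^k=(p_n^k-p_0^k)/\alpha^k$ to obtain $p_0^{k+1}$.

(iii) Let $\lambda_s^k$ be the largest of $\lambda_1^k,\ldots,\lambda_n^k$. If $\lambda_s^k\delta^k/\alpha^k\ge\epsilon$, take this number as $\delta^{k+1}$ and replace the $s$th direction by $\xi_{n+1}^k$. Otherwise keep $\delta$ and all the directions.

We consider infinite runs, so that every $\alpha^k$ is nonzero. Since $\alpha^k\xi_{n+1}^k=\sum_{r=1}^n\lambda_r^k\xi_r^k$, a replacement multiplies the determinant of the directions by $\lambda_s^k/\alpha^k$. Thus, as Zangwill observed, the unit vectors $\xi_1^k,\ldots,\xi_n^k$ always have determinant $\delta^k\ge\epsilon$.

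The next theorem contains his Theorem 6. The passage to limiting directions in the proof is his.

*Theorem 2:* Let $f$ be convex and continuously differentiable. Suppose that $p_r^k\to p_r^\infty$ for $r=0,\ldots,n$ as $k$ runs through an infinite set $K$. Then every $p_r^\infty$ is optimal. If $f$ is strictly convex, these points coincide.

PROOF: The values of $f$ along the whole run do not increase, so every $f(p_r^\infty)$ equals their limit. Thin $K$ so that $\xi_r^k\to\xi_r^\infty$ for $r=1,\ldots,n$. The limits have determinant at least $\epsilon$, and so form a basis.

Apply Theorem 1 to step (i), with $B=\{p_r^k: k\in K,\ 0\le r\le n\}$. For $k\in K$, $1\le r\le n$ and every real $\beta$,

$$f(p_n^k)\le f(p_0^k+\beta\xi_r^k)+n\rho(|\beta|).$$

In the limit,

$$f(p_0^\infty)\le f(p_0^\infty+\beta\xi_r^\infty)+n\rho(|\beta|).$$

Letting $\beta\to0$ from each side and using (1) gives $\nabla f(p_0^\infty)\xi_r^\infty=0$ for every $r$. So $p_0^\infty$ is optimal, as are the other limits, where $f$ has the same value. A strictly convex function has at most one optimal point. Q.E.D.

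## 4. Zangwill's procedure

We now turn to the main result.

**The procedure**

*Initialization:* Choose a point $p_n^0$ and any unit vectors $\xi_1^1,\ldots,\xi_n^1$. Search from $p_n^0$ along $\xi_n^1$ to obtain $p_{n+1}^0$.

*Iteration $k$,* for $k=1,2,\ldots$

Step (i): Search from $p_{n+1}^{k-1}$ along the next unused term of the sequence $c_1,\ldots,c_n,c_1,\ldots,c_n,\ldots$. Continue until a search moves the point, and call the result $p_0^k$. If $n$ searches in a row fail to move it, stop.

Step (ii): From $p_0^k$ search along $\xi_1^k,\ldots,\xi_n^k$ in turn, obtaining $p_1^k,\ldots,p_n^k$. Then search from $p_n^k$ along

$$\xi_{n+1}^k=(p_n^k-p_{n+1}^{k-1})/\|p_n^k-p_{n+1}^{k-1}\|$$

to obtain $p_{n+1}^k$. The new directions are $\xi_r^{k+1}=\xi_{r+1}^k$, $r=1,\ldots,n$.

In step (i) we leave the point where it is if it already minimizes $f$ on the line. For strictly convex $f$ there is no other choice. Consequently $f(p_n^k)\le f(p_0^k)<f(p_{n+1}^{k-1})$, so $\xi_{n+1}^k$ is well defined. If the procedure stops, all partial derivatives vanish at the last point, which is therefore optimal when $f$ is convex and differentiable.

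The quadratic case, Zangwill's Theorem 7, is taken first.

*Theorem 3:* If $f$ is a quadratic with positive definite Hessian, the procedure stops at the optimal point in step (i) of some iteration $k\le n$.

PROOF: Move the origin to the optimal point, so that $f(x)=xAx+\text{constant}$ with $A$ symmetric and positive definite. In this proof orthogonality refers to the inner product $uAv$. A search along $d$ takes $x$ to $x-(xAd/dAd)\,d$; that is, it removes the component of $x$ along $d$. Hence successive searches along mutually orthogonal directions end at a point orthogonal to all of them.

We claim that if iteration $k\le n$ is reached, the $k$ directions

$$\xi_{n-k+1}^k,\ldots,\xi_n^k \tag{4}$$

are mutually orthogonal. For $k=1$ there is nothing to prove. Suppose the claim holds for $k$. The last $k$ searches leading to $p_{n+1}^{k-1}$ were along the directions (4), so this point is orthogonal to them. If step (ii) is performed, the same is true of $p_n^k$, and hence of the normalized difference $\xi_{n+1}^k$. When $k<n$, this is the claim for $k+1$.

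If iteration $n$ is reached, $p_{n+1}^{n-1}$ is thus orthogonal to $n$ mutually orthogonal nonzero vectors. It is therefore the origin, and the procedure stops in step (i). An earlier stop is also at the optimal point, as noted above. Q.E.D.

It remains to consider runs that do not stop. The following theorem contains Zangwill's Theorem 8.

*Theorem 4:* Let $f$ be convex and continuously differentiable, and suppose the procedure generates a bounded infinite sequence of points. Then every cluster point of the sequence is optimal. If $f$ is strictly convex, the whole sequence converges to the optimal point.

PROOF: Let $x_j$ be the result of the $j$th search, counting those that do not move the point, and let $B$ be the set of all $x_j$. Step (ii) consists of $n+1$ searches. Any $M=n(n+2)$ consecutive searches therefore include at least $n$ from step (i), and so use every coordinate direction.

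Let $p$ be a cluster point. Since $f(x_j)$ does not increase, $f(p)\le f(x_j)$ for all $j$. By Theorem 1, for every $j$, every $r$ and every real $\beta$,

$$f(p)\le f(x_{j+M})\le f(x_j+\beta c_r)+M\rho(|\beta|).$$

Letting $x_j\to p$ along a subsequence gives

$$f(p)\le f(p+\beta c_r)+M\rho(|\beta|).$$

By (1) the last term is $o(|\beta|)$. Letting $\beta\to0$ from each side, we obtain $\nabla f(p)c_r=0$ for every $r$, so $p$ is optimal.

If $f$ is strictly convex, the optimal point is unique, and a bounded sequence with only one cluster point converges to it. Q.E.D.
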